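# Lower complexity bounds for generalized variational inequalities with convex graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized variational inequalities (GVI) considered by Panicucci, Pappalardo and Passacantando, whose set-valued map has a compact convex graph and satisfies a weak form of monotonicity. When this monotonicity holds with a fixed modulus in $(0,1]$, we prove that their descent method is optimal in high dimension, up to a constant factor. Its worst-case error after $k$ steps has order $1/k$ for the regularized gap function and order $1/\sqrt k$ for the distance to the solution set, and no method using local information on the map does better. The lower bound allows randomization, parallel queries, full knowledge of the feasible set, and knowledge of the whole map near each query point. It uses problems whose dimension is polynomial in $k$ and in the logarithm of the number of parallel queries. By contrast, one such query determines a solution when the map is monotone and the feasible set has an interior point. Without a modulus, we find the optimal dimension-free rate for the unregularized gap function up to a factor of order $\sqrt{\ln k}$.

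**Keywords:** generalized variational inequality, convex graph, gap function, descent method, oracle complexity, polymatroid.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty and let $F:K\rightrightarrows\mathbb R^n$ be a set-valued map with nonempty values and graph $\mathrm{Gr}(F)$. A pair $(x^*,u^*)\in \mathrm{Gr}(F)$ solves the generalized variational inequality (GVI) if

$$\langle u^*,y-x^*\rangle\ge 0,\qquad\forall\,y\in K.$$

We write $X^*$ for the set of first components of the solutions. The quality of a pair $(x,u)\in\mathrm{Gr}(F)$ can be measured by either of the gap functions (see [3, 7, 14])

$$g(x,u)=\sup_{y\in K}\langle u,x-y\rangle,\qquad \varphi(x,u)=\sup_{y\in K}\Big[\langle u,x-y\rangle-\tfrac12\|x-y\|^2\Big].$$

When $K$ is closed and convex, both are nonnegative on $\mathrm{Gr}(F)$ and vanish there exactly at the solutions.

Panicucci, Pappalardo and Passacantando [14] introduced a descent method for $\varphi$. They showed that its cluster points are solutions under the following assumptions.

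(A1) *$K$ is closed and convex.*

(A2) *$\mathrm{Gr}(F)$ is closed and convex.*

(A3) *For all distinct $x,y\in K$ and all $u\in F(x)$, some $v\in F(y)$ satisfies $\langle u-v,x-y\rangle>0$.*

(A4) *$\mathrm{Gr}(F)$ is bounded.*

(A5) *$F$ is lower semicontinuous on $K$.*

No rate of convergence is given in [14]. To discuss rates we also use a uniform version of (A3), with modulus $\mu>0$.

(A3$_\mu$) *For all $x,y\in K$ and all $u\in F(x)$, some $v\in F(y)$ satisfies $\langle u-v,x-y\rangle\ge\mu\|x-y\|^2$.*

This is the relaxed one-sided Lipschitz condition for $-F$, with constant $-\mu$ (see [4]). Linearly convergent methods for inclusions of this type are given in [1, 15] when $F$ also has a Lipschitz constant smaller than $2\mu$. As in [14], we impose no bound on the Lipschitz constant. We denote by $\mathcal C(\mu,R)$ the class of problems, of any dimension, that satisfy (A1), (A2), (A3$_\mu$), (A5) and $\|(x,u)\|\le R$ on $\mathrm{Gr}(F)$. All of them satisfy (A1)–(A5).

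Convexity of the graph is a strong restriction, and it is natural to hope that a Newton-type method could exploit it. The known lower bounds do not settle this question. Those for nonsmooth convex minimization [2, 11, 12] allow arbitrary local information, but the subdifferentials involved do not have convex graphs. Those based on affine maps, such as [13], respect (A2), but one evaluation of the derivative reveals the entire problem. The recent bounds for higher-order methods [8, 9, 17] overcome this by using nonlinear single-valued maps, which again violate (A2). In fact no monotone map can serve: under (A2) it is affine on the interior of $K$, and one local query determines a solution (Theorem 2.1).

We show that the situation changes completely when monotonicity is replaced by (A3). Our main result, Theorem 4.1, gives for every $k\ge500$ a family of problems in $\mathcal C(1,R)$ whose graphs are polytopes. Any randomized method making $k$ rounds of $M$ local queries returns, on some member of the family and with probability at least $0.99$, a point $\hat x$ with

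$$\min_{u\in F(\hat x)}\varphi(\hat x,u)>\frac{R^2}{2560\,k},\qquad \operatorname{dist}(\hat x,X^*)>\frac{R}{700\sqrt k}.$$

The dimension is polynomial in $k$ and $\ln M$. The unmodified method of [14] attains both orders on $\mathcal C(\mu,R)$, for fixed $\mu$, with one linear optimization over a value of $F$ per step (Theorem 2.2). Finally, Theorem 4.2 gives nearly matching bounds for $g$ under (A1)–(A5) alone.

## 2 Local methods for GVI

This section describes the methods to which the lower bound applies and proves two upper bounds for comparison. We adapt the local oracle model of [2, 11, 12] to set-valued maps.

The set $K$ is known. A *query* is a point $x\in K$, and its *answer* is the germ of $F$ at $x$. Thus two maps give the same answer exactly when they coincide on some neighborhood of $x$ in $K$. A deterministic *local method* works in $k$ rounds. In each round it makes at most $M$ queries, chosen as an arbitrary function of the earlier answers. It then outputs a point $\hat x\in K$. A randomized local method is a random choice of a deterministic one, independent of $F$. Computation between queries is not limited.

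The answer at $x$ determines the whole set $F(x)$. It also determines the tangent and normal cones to $\mathrm{Gr}(F)$ at every $(x,u)$ with $u\in F(x)$, and hence all graphical derivatives and coderivatives at these points.

For monotone maps this information is decisive. The reason is the familiar fact that a lower semicontinuous monotone map is single-valued at interior points.

**Theorem 2.1.** Assume (A1), (A2) and (A4). If $F$ is monotone, then the answer to one query in the interior of $K$ determines a solution of GVI.

*Proof.* Let $x\in\operatorname{int}K$, $u,u'\in F(x)$ and $h=u-u'$. Choose $s>0$ with $x+sh\in K$, and choose $v\in F(x+sh)$. By (A2), $(1-t)u'+tv\in F(x+tsh)$ for $t\in(0,1]$. Monotonicity gives

$$\langle (1-t)u'+tv-u,h\rangle\ge0.$$

Letting $t\to0$ we obtain $h=0$.

Hence $F$ is single-valued on $\operatorname{int}K$, and by (A2) it coincides there with an affine map $f$. One interior query determines $f$. Since the graph is closed, $f(x)\in F(x)$ for all $x\in K$. The variational inequality for $f$ on the compact convex set $K$ has a solution $x^*$, and $(x^*,f(x^*))$ solves GVI. □

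We now recall the method of [14]. Here $\Pi_K$ is the Euclidean projection onto $K$.

**Algorithm**

0. Fix $\beta,\gamma\in(0,1)$ and $(x^0,u^0)\in\mathrm{Gr}(F)$. Put $k=0$.
1. Stop if $\varphi(x^k,u^k)=0$.
2. Put $y^k=\Pi_K(x^k-u^k)$, let $v^k$ maximize $\langle v,y^k-x^k\rangle$ over $v\in F(y^k)$, and put $d^k=(y^k-x^k,v^k-u^k)$.
3. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which
$$\varphi\big((x^k,u^k)+td^k\big)\le\varphi(x^k,u^k)+\beta t\langle\nabla\varphi(x^k,u^k),d^k\rangle .$$
Put $(x^{k+1},u^{k+1})=(x^k,u^k)+t_kd^k$, increase $k$ by one and go to step 1.

This is a local method with $M=1$, and $k$ iterations use $k+1$ queries. If it stops, we regard the sequence as constant from then on. Its rate follows from the usual argument for conditional gradient methods, which goes back to [6].

**Theorem 2.2.** Consider a problem in $\mathcal C(\mu,R)$ and put $\theta=\min\{1,2\mu\}$. Then $x^k$ converges to some $x^*\in X^*$, and for every $k\ge1$

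$$\varphi(x^k,u^k)\le\frac{2R^2}{\beta(1-\beta)\gamma\theta^2\,k},\qquad \|x^k-x^*\|\le\frac{2\sqrt2}{\beta\theta}\sqrt{\varphi(x^k,u^k)}.\tag{1}$$

*Proof.* The iterates stay in $\mathrm{Gr}(F)$ by (A2). Completing the square gives

$$\varphi(x,u)=\tfrac12\|u\|^2-\tfrac12\operatorname{dist}(x-u,K)^2.\tag{2}$$

Hence $\nabla\varphi(x^k,u^k)=(u^k+y^k-x^k,\;x^k-y^k)$.

Write $\varphi_k=\varphi(x^k,u^k)$ and $r_k=\|x^k-y^k\|$, and suppose $\varphi_k>0$. The projection inequality gives $\langle u^k,x^k-y^k\rangle\ge r_k^2$, that is, $\varphi_k\ge r_k^2/2$. By (A3$_\mu$) and the choice of $v^k$,

$$s_k:=-\langle\nabla\varphi(x^k,u^k),d^k\rangle=\varphi_k-\tfrac12r_k^2+\langle v^k-u^k,y^k-x^k\rangle\ge\varphi_k-\tfrac12r_k^2+\mu r_k^2\ge\theta\varphi_k .$$

The squared distance in (2) is convex and $\|v^k-u^k\|\le2R$, so

$$\varphi\big((x^k,u^k)+td^k\big)\le\varphi_k-ts_k+2R^2t^2 .$$

The test in step 3 therefore holds whenever $t\le\bar t:=(1-\beta)\theta\varphi_k/(2R^2)$. By (2) we have $\varphi_k\le R^2/2$, so $\bar t<1$ and $t_k\ge\gamma\bar t$. Consequently

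$$\varphi_k-\varphi_{k+1}\ge\beta\theta t_k\varphi_k\ge a\varphi_k^2,\qquad a=\frac{\beta(1-\beta)\gamma\theta^2}{2R^2}.\tag{3}$$

Unless $\varphi_{k+1}=0$, this yields $1/\varphi_{k+1}\ge1/\varphi_k+a$. The first estimate follows.

From (3) we also obtain

$$\|x^{k+1}-x^k\|\le t_k\sqrt{2\varphi_k}\le\frac{\sqrt2\,(\varphi_k-\varphi_{k+1})}{\beta\theta\sqrt{\varphi_k}}\le\frac{2\sqrt2}{\beta\theta}\big(\sqrt{\varphi_k}-\sqrt{\varphi_{k+1}}\big).$$

Summation shows that $x^k$ has a limit $x^*$ satisfying the second estimate. If $u^*$ is a cluster point of the bounded sequence $\{u^k\}$, then $(x^*,u^*)\in\mathrm{Gr}(F)$ and $\varphi(x^*,u^*)=0$. Thus $x^*\in X^*$. □

## 3 A class of hard problems

We now construct problems in $\mathcal C(1,8)$ that share one feasible set and are indexed by the leaves of a tree. A feasible point assigns weights to the nodes, and these weights decrease along every branch. The map rewards the nodes at which the weight drops along a hidden branch. Thus a point has a large gap unless its weight reaches the hidden leaf.

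To conceal the unexplored part of the branch, the rewards are prescribed only up to tolerances that grow with the depth. The resulting map need not satisfy (A3). We repair it by adding a moving polymatroid that does not depend on the hidden leaf and contributes only nonnegative rewards.

Chains that reveal one direction at a time, and increasing offsets that hide the later directions, are classical devices [2, 11, 12]. Hiding a branch of a tree is familiar from online learning [10]. The new work lies in making these devices compatible with (A2), (A3) and a uniform bound on the graph.

Fix integers $k\ge500$ and $M\ge1$, and put

$$T=2k,\quad m=\lceil100\ln T\rceil,\quad B=mT,\quad \tau=\frac1{100T},\quad \zeta=\frac\tau4,\quad\delta=\frac1{2T},\quad b=\frac{100\,TMB}{\zeta}.$$

The number $b$ is an integer. Since $T\ge1000$, we have $m\le T$ and $B\le T^2$.

Let $V$ be the set of nonempty words of length at most $T$ over $\{1,\dots,b\}$, and let $N=|V|$. We call the words *nodes*, and those of length $T$ *leaves*. For a leaf $\pi$, let $\pi_j$ be its prefix of length $j$. Write $h_r=1+\frac12+\dots+\frac1r$, with $h_0=0$, and put

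$$\ell=2+3h_N,\qquad \eta=\zeta/\ell^2 .$$

Since $b^T\le N\le2b^T$, we have $N\ge B$ and $\ell\ge T$. Hence $\eta B\le\zeta$.

To keep the dimension small, we represent the nodes by nearly orthogonal unit vectors. Let $n_0=\lceil4\eta^{-2}\ln N\rceil$, and draw vectors $q_i$, $i\in V$, independently and uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$. By Hoeffding's inequality, a given pair has $|\langle q_i,q_{i'}\rangle|>\eta$ with probability at most $2e^{-n_0\eta^2/2}\le2/N^2$. There are fewer than $N^2/2$ pairs, so we can fix vectors for which this happens for no pair. We identify their span with $\mathbb R^n$. Then

$$n\le n_0=O\big(k^7\ln^5(kM)\big).\tag{4}$$

The matrix $Q$ with columns $q_i$ satisfies

$$|\langle Qa,Qa'\rangle-\langle a,a'\rangle|\le\eta\|a\|_1\|a'\|_1,\qquad\forall\,a,a'\in\mathbb R^V.\tag{5}$$

The feasible set is $K=\delta QW$, where

$$W=\Big\{\omega\in[0,1]^V:\ \sum_{i\in V}\omega_i\le B,\quad \omega_{i'}\le\omega_i\text{ whenever }i\text{ is a prefix of }i'\Big\}.$$

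Since $W$ is a full-dimensional polytope and $Q$ maps onto $\mathbb R^n$, the set $K$ is a polytope with nonempty interior.

For each $x\in K$ fix a vector $\omega(x)\in W$ with $x=\delta Q\omega(x)$. Define also the linear map $w(x)=Q^{\top}x/\delta$. By (5),

$$\|w(x)-\omega(x)\|_\infty\le\eta B\le\zeta.\tag{6}$$

Thus $w(x)$ belongs to $\Omega:=W+[-\zeta,\zeta]^V$, which is contained in $[-\frac14,\frac54]^V$.

For a nonempty compact set $C\subset\mathbb R^V$ and $d\in\mathbb R^V$ we write

$$\sigma(C,d)=\max_{c\in C}\langle c,d\rangle,\qquad d^+=\max\{0,\max_{i\in V}d_i\}.$$

Given a leaf $\pi$, put $S_j(p)=p_{\pi_1}+\dots+p_{\pi_j}$. For $w\in\Omega$ define

$$P_\pi(w)=\Big\{p\in\mathbb R^V_+:\ \sum_{i\in V}p_i\le1,\quad -j\tau\le S_j(p)+w_{\pi_j}-1\le j\tau,\quad j=1,\dots,T\Big\}.\tag{7}$$

This set is nonempty. Indeed, take $\omega\in W$ with $\|w-\omega\|_\infty\le\zeta$. The vector supported on the branch with $S_j(p)=1-\omega_{\pi_j}$ for all $j$ belongs to $P_\pi(w)$.

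The first lemma bounds the extent to which $-P_\pi$ can violate the nonstrict form of (A3).

**Lemma 3.1.** If $w,w'\in\Omega$ and $d=w-w'$, then

$$\sigma(P_\pi(w),d)-\sigma(P_\pi(w'),d)\le\tfrac12(d^+)^2 .$$

*Proof.* Let $p'$ maximize $\langle\cdot,d\rangle$ over $P_\pi(w')$. By linear programming duality there are $\lambda\in\mathbb R^T$, $\kappa\ge0$ and $\nu\in\mathbb R^V_+$ such that

$$\langle p,d\rangle=\sum_{j=1}^T\lambda_jS_j(p)+\kappa\sum_{i\in V}p_i-\langle\nu,p\rangle,\qquad\forall\,p\in\mathbb R^V,\tag{8}$$

and the following complementarity conditions hold:

- $\nu_ip'_i=0$ for all $i$, and $\kappa>0$ only if $\sum_ip'_i=1$;
- $\lambda_j>0$ only if the $j$th upper inequality in (7) is active at $(w',p')$;
- $\lambda_j<0$ only if the $j$th lower inequality in (7) is active at $(w',p')$.

For $p\in P_\pi(w)$ the last two conditions give $\lambda_j\big(S_j(p)-S_j(p')+d_{\pi_j}\big)\le0$. Together with (8) and the first condition, this yields

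$$\langle p-p',d\rangle\le-\sum_{j=1}^T\lambda_jd_{\pi_j}.\tag{9}$$

We claim that $\lambda_j\nu_{\pi_j}\le0$ for every $j$. Suppose $\lambda_j>0$, so that $S_j(p')=1-w'_{\pi_j}+j\tau$. If $j=1$, then $p'_{\pi_1}\ge\tau-\zeta>0$. If $j\ge2$, the upper inequality of index $j-1$ gives

$$p'_{\pi_j}\ge w'_{\pi_{j-1}}-w'_{\pi_j}+\tau\ge\tau-2\zeta>0 .$$

In both cases $\nu_{\pi_j}=0$, which proves the claim.

Put $\Lambda_j=\lambda_j+\dots+\lambda_T$. By (8), $d_{\pi_j}=\Lambda_j+\kappa-\nu_{\pi_j}$. Moreover $\sum_j\lambda_j\Lambda_j=\frac12\Lambda_1^2+\frac12\sum_j\lambda_j^2$. The claim therefore gives

$$\sum_{j=1}^T\lambda_jd_{\pi_j}\ge\tfrac12\Lambda_1^2+\kappa\Lambda_1\ge-\tfrac12\kappa^2.\tag{10}$$

In view of (9) and (10), it remains to show that $\kappa\le d^+$. We may assume $\kappa>0$, so that $\sum_ip'_i=1$.

*Case 1.* Some node $i\notin\{\pi_1,\dots,\pi_T\}$ has $p'_i>0$. Then (8) gives $d_i=\kappa$.

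*Case 2.* The vector $p'$ is supported on the branch. Let $r$ be the largest index with $p'_{\pi_r}>0$. For $j\ge r$ we have $S_j(p')=1$, and hence

$$S_j(p')+w'_{\pi_j}-1\ge-\zeta>-j\tau .$$

Thus $\lambda_j\ge0$ for all $j\ge r$, and $d_{\pi_r}=\Lambda_r+\kappa\ge\kappa$. □

We need a second map that cancels this defect and whose values have Euclidean norm bounded independently of $N$. For $A\subseteq V$, let $\bar w_A$ be the average of the coordinates $w_i$ with $i\in A$, and put $\bar w_\emptyset=0$. For $w\in\Omega$ define

$$\rho_w(A)=3h_{|A|}-\bar w_A,\qquad E(w)=\Big\{e\in\mathbb R_+^V:\ \sum_{i\in A}e_i\le\rho_w(A),\quad\forall\,A\subseteq V\Big\}.\tag{11}$$

We use the following theorem of Edmonds [5]. Let $\rho$ be a nondecreasing submodular set function on $V$ with $\rho(\emptyset)=0$, and let $E$ be the polytope defined from $\rho$ as in (11). Then

$$\sigma(E,d)=\int_0^\infty\rho(\{i:d_i>s\})\,ds.\tag{12}$$

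Moreover, every vertex $e$ of $E$ arises from a possibly empty list of distinct nodes $i_1,i_2,\dots$ by setting $e_{i_r}=\rho(\{i_1,\dots,i_r\})-\rho(\{i_1,\dots,i_{r-1}\})$, with all other coordinates zero.

**Lemma 3.2.** Let $w,w'\in\Omega$ and $d=w-w'$. Then $E(w)$ is nonempty and

$$\sigma(E(w),d)-\sigma(E(w'),d)\le-\tfrac12(d^+)^2.\tag{13}$$

Furthermore, every $c\in P_\pi(w)+E(w)$ satisfies

$$\|c\|\le6.8,\qquad\|c\|_1\le\ell,\qquad\langle c,\omega\rangle\le7\ln T\quad\forall\,\omega\in W.\tag{14}$$

*Proof.* If $|A|=r$ and $i\notin A$, then

$$\Delta_i(A):=\rho_w(A\cup\{i\})-\rho_w(A)=\frac{3-w_i+\bar w_A}{r+1}\in\Big[0,\frac{4.5}{r+1}\Big].\tag{15}$$

If $i'\notin A\cup\{i\}$, then

$$\Delta_i(A)-\Delta_i(A\cup\{i'\})=\frac{3-w_i-w_{i'}+2\bar w_A}{(r+1)(r+2)}\ge0,$$

because $w\in[-\frac14,\frac54]^V$. Hence $\rho_w$ is nondecreasing and submodular, and $0\in E(w)$. The same holds for $w'$.

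For $0\le s<d^+$ the set $A_s=\{i:d_i>s\}$ is nonempty, and

$$\rho_w(A_s)-\rho_{w'}(A_s)=-\bar d_{A_s}\le-s .$$

For $s\ge d^+$ it is empty. Integrating and using (12) we obtain (13).

By (15), every vertex of $E(w)$ has norm at most $4.5\,(\sum_{r\ge1}r^{-2})^{1/2}<5.8$. The same bound then holds for every $e\in E(w)$. From (11) we get $\|e\|_1\le3h_N+\frac14$. For $\omega\in W$, the product $\langle e,\omega\rangle$ is at most the sum of the $B$ largest coordinates of $e$, so

$$\langle e,\omega\rangle\le3h_B+\tfrac14\le6\ln T+\tfrac{13}4 .$$

A vector $p\in P_\pi(w)$ adds at most $1$ to each of these three quantities. Since $\ln T>\frac{17}4$, (14) follows. □

The hard maps are

$$F_\pi(x)=x-Q\big[P_\pi(w(x))+E(w(x))\big],\qquad x\in K.\tag{16}$$

**Theorem 3.1.** For every leaf $\pi$, the graph of $F_\pi$ is a polytope and the corresponding GVI belongs to $\mathcal C(1,8)$.

*Proof.* The values of $F_\pi$ are nonempty. The constraints in (7) and (11) are jointly linear in $(w,p,e)$, and $w(x)$ is linear. Thus the triples $(x,p,e)$ with $x\in K$, $p\in P_\pi(w(x))$ and $e\in E(w(x))$ form a polytope. Its image under $(x,p,e)\mapsto(x,x-Q(p+e))$ is $\mathrm{Gr}(F_\pi)$, which proves (A2). A map whose graph is a convex polyhedron is Lipschitz on its domain in the Hausdorff distance [16]. Hence (A5) holds.

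Let $x,y\in K$ and $u=x-Qc$ with $c\in P_\pi(w(x))+E(w(x))$. Put $d=w(x)-w(y)$. Adding the inequality of Lemma 3.1 to (13), we find $c'\in P_\pi(w(y))+E(w(y))$ with $\langle c-c',d\rangle\le0$. Then $v=y-Qc'$ belongs to $F_\pi(y)$ and

$$\langle u-v,x-y\rangle=\|x-y\|^2-\delta\langle c-c',d\rangle\ge\|x-y\|^2 .$$

This is (A3$_1$).

Finally, (5) and (14) give

$$\|x\|^2\le\delta^2(B+\eta B^2)\le\frac{(1+\zeta)m}{4T},\qquad\|Qc\|^2\le6.8^2+\eta\ell^2\le49.\tag{17}$$

Hence $\|x\|\le0.6$ and $\|u\|\le7.6$, so $\|(x,u)\|\le8$. □

We say that $x\in K$ *touches* the node $i$ if $\omega_i(x)>\zeta$. This notion does not depend on $\pi$, and every point touches at most $B/\zeta$ nodes. The next lemma says that a query reveals nothing below an untouched node of the hidden branch.

**Lemma 3.3.** Let $\pi,\pi'$ be leaves with $\pi_t=\pi'_t$, and suppose that $x\in K$ does not touch $\pi_t$. Then $F_\pi(y)=F_{\pi'}(y)$ for all $y\in K$ with $\|y-x\|\le\delta\zeta/2$.

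*Proof.* Put $w=w(y)$. The columns of $Q$ are unit vectors, so $\|w-w(x)\|_\infty\le\zeta/2$. For $j\ge t$ we have $0\le\omega_{\pi_j}(x)\le\zeta$, and (6) gives

$$-\tfrac32\zeta\le w_{\pi_j}\le\tfrac52\zeta .$$

Suppose that $p\ge0$, that $\sum_ip_i\le1$, and that $p$ satisfies the inequalities of index $t$ in (7). For $j>t$ we obtain

$$S_j(p)+w_{\pi_j}-1\le\tfrac52\zeta\le j\tau$$

and

$$S_j(p)+w_{\pi_j}-1\ge\big(S_t(p)+w_{\pi_t}-1\big)-4\zeta\ge-(t+1)\tau\ge-j\tau .$$

Thus all inequalities of index $j>t$ in (7) are redundant, and the same is true for $\pi'$. The remaining constraints are identical for the two leaves, so $P_\pi(w)=P_{\pi'}(w)$. The set $E(w)$ does not depend on the leaf. □

On the other hand, a point with a small gap must give substantial weight to the hidden leaf.

**Lemma 3.4.** Let $(x,u)\in\mathrm{Gr}(F_\pi)$ and suppose that $\omega_{\pi_T}(x)\le1/20$. Then $\varphi(x,u)>\delta/10$.

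*Proof.* Write $\omega=\omega(x)$ and $u=x-Qc$, where $c=p+e$, $p\in P_\pi(w(x))$ and $e\in E(w(x))$. Define $\omega'_i=1$ for $i\in\{\pi_1,\dots,\pi_T\}$, and $\omega'_i=(1-1/m)\omega_i$ for all other nodes.

The vector $\omega'$ is nonincreasing along every branch, and its coordinates sum to at most $T+(1-1/m)B=B$. Hence $\omega'\in W$ and $y=\delta Q\omega'\in K$. Moreover

$$\|\omega'-\omega\|_1\le2T,\qquad\|\omega'\|^2-\|\omega\|^2\le T.\tag{18}$$

Using this $y$ in the definition of $\varphi$, we get

$$\varphi(x,u)\ge\langle Qc,y-x\rangle-\tfrac12\big(\|y\|^2-\|x\|^2\big).\tag{19}$$

Since $T\tau+\zeta\le0.0101$, relations (6) and (7) give

$$1-\omega_{\pi_j}\ge S_j(p)-0.0101,\qquad S_T(p)\ge1-0.05-0.0101=0.9399 .$$

We also have $\sum_jp_{\pi_j}S_j(p)\ge\frac12S_T(p)^2$ and $S_T(p)\le1$. Using $c\ge p\ge0$, the last bound in (14) and $m\ge100\ln T$, we obtain

$$\begin{aligned}\langle c,\omega'-\omega\rangle&\ge\sum_{j=1}^Tp_{\pi_j}(1-\omega_{\pi_j})-\frac{\langle c,\omega\rangle}m\\&\ge\tfrac12(0.9399)^2-0.0101-0.07\\&\ge0.36 .\end{aligned}$$

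By (5), (14), (18) and $\ell\ge T$,

$$\langle Qc,y-x\rangle\ge\delta(0.36-2\eta\ell T)\ge\delta(0.36-2\zeta)\ge0.359\,\delta .$$

Similarly, since $\eta B^2\le\zeta T^2=T/400$,

$$\tfrac12\big(\|y\|^2-\|x\|^2\big)\le\tfrac12\delta^2(T+2\eta B^2)\le\tfrac12(1.005)\,\delta^2T\le0.252\,\delta .$$

Substitution in (19) gives $\varphi(x,u)\ge0.107\,\delta$. □

## 4 Lower bounds for local methods

We can now prove the main result. The method is only asked to return $\hat x$, and it is credited with the best element of $F(\hat x)$.

**Theorem 4.1.** Let $R>0$, and let $k\ge500$ and $M\ge1$ be integers. There exist a polytope $K\subset\mathbb R^n$ with nonempty interior, where $n=O(k^7\ln^5(kM))$, and a finite family of problems on $K$ with the following properties.

(a) Each problem belongs to $\mathcal C(1,R)$, and the graph of its map is a polytope.

(b) For every randomized local method with $k$ rounds of at most $M$ queries, there is a problem in the family for which, with probability at least $0.99$, the output $\hat x$ satisfies

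$$\min_{u\in F(\hat x)}\varphi(\hat x,u)>\frac{R^2}{2560\,k}\qquad\text{and}\qquad\operatorname{dist}(\hat x,X^*)>\frac R{700\sqrt k}.\tag{20}$$

*Proof.* Multiplying both $x$ and $u$ by $R/8$ preserves (A3$_1$). It multiplies distances by $R/8$ and $\varphi$ by $R^2/64$. So we may take $R=8$ and use the maps $F_\pi$. The dimension bound is (4), and (a) is Theorem 3.1.

Consider first a deterministic method, and let $\pi$ be a uniformly random leaf. Regard the output as the only query of an additional round $k+1$. For $t=0,\dots,k+1$, let $G_t$ be the set of leaves $\pi$ with the following property: when the method runs on $F_\pi$, for every $s\le t$ no query of round $s$ touches $\pi_s$. The set $G_0$ contains all leaves, and we let $\pi_0$ be the empty word.

Let $t\le k$, let $\pi\in G_t$, and let $\pi'$ be a leaf with $\pi'_t=\pi_t$. We claim that the runs on $F_\pi$ and $F_{\pi'}$ coincide during the first $t$ rounds. Indeed, if they coincide before a round $s\le t$, they make the same queries in that round. None of these touches $\pi_s=\pi'_s$, so the answers agree by Lemma 3.3. The claim follows by induction. In particular, $\pi'\in G_t$, and the two runs make the same queries in round $t+1$.

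Thus membership in $G_t$ depends only on $\pi_t$, and on $G_t$ the queries of round $t+1$ are determined by $\pi_t$. These queries touch at most $MB/\zeta$ nodes. Given $\pi_t$, the node $\pi_{t+1}$ is uniform among $b$ possibilities. Hence

$$\mathbb P(\pi\in G_t\setminus G_{t+1})\le\frac{MB}{\zeta b}=\frac1{100\,T}.$$

Summing over $t=0,\dots,k$ gives $\mathbb P(\pi\in G_{k+1})\ge0.99$.

Let $\pi\in G_{k+1}$. The output does not touch $\pi_{k+1}$, so

$$\omega_{\pi_j}(\hat x)\le\zeta,\qquad j=k+1,\dots,2k.\tag{21}$$

By Lemma 3.4, every $u\in F_\pi(\hat x)$ satisfies $\varphi(\hat x,u)>\delta/10=1/(40k)$. This is the first inequality in (20) for $R=8$.

Now let $x^*\in X^*$. Lemma 3.4 forces $\omega_{\pi_T}(x^*)>1/20$, and hence $\omega_{\pi_j}(x^*)>1/20$ for all $j$. Put $z=\sum_{j=k+1}^{2k}q_{\pi_j}$. By (5), $\|z\|^2\le k+\eta k^2\le1.001\,k$. By (6) and (21),

$$\langle z,x^*-\hat x\rangle=\delta\sum_{j=k+1}^{2k}\big(w_{\pi_j}(x^*)-w_{\pi_j}(\hat x)\big)\ge\delta k\,(0.05-3\zeta)\ge\frac{0.049}4 .$$

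Therefore $\|x^*-\hat x\|\ge0.012/\sqrt k>8/(700\sqrt k)$, which gives the second inequality.

We have shown that every deterministic method satisfies (20) for at least $99\%$ of the leaves. For a randomized method, averaging over its random choices shows that some fixed leaf gives (20) with probability at least $0.99$. □

Since $\mathcal C(1,R)\subseteq\mathcal C(\mu,R)$ for $\mu\le1$, Theorems 2.2 and 4.1 have the following consequence.

**Corollary 4.1.** Fix $\mu\in(0,1]$ and $M\ge1$. Consider randomized local methods that must succeed with probability at least $1/2$ on every problem of $\mathcal C(\mu,R)$, whatever its dimension. As $\varepsilon\to0$, the least number of rounds needed to find $(x,u)\in\mathrm{Gr}(F)$ with $\varphi(x,u)\le\varepsilon$ is $\Theta(R^2/\varepsilon)$. The least number needed to find $x\in K$ with $\operatorname{dist}(x,X^*)\le\varepsilon$ is $\Theta(R^2/\varepsilon^2)$. The implied constants depend only on $\mu$, and the algorithm of Section 2 with $\beta=\gamma=1/2$ attains both bounds.

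We finally drop the modulus and return to the assumptions of [14], measuring the error by $g$.

**Theorem 4.2.** Consider the problems, of any dimension, that satisfy (A1)–(A5) and for which $K$ and all values of $F$ lie in the unit ball.

(a) For every $k\ge1$, a deterministic local method with $k+1$ queries finds $(x,u)\in\mathrm{Gr}(F)$ with $g(x,u)\le81/\sqrt k$.

(b) Let $k\ge500$ and $M\ge1$. For every randomized local method with $k$ rounds of at most $M$ queries, there is such a problem, of dimension bounded as in (4), for which with probability at least $0.99$

$$\min_{u\in F(\hat x)}g(\hat x,u)>\frac1{2300\sqrt{k\ln(2k)}}.$$

*Proof.* (a) Put $\alpha=k^{-1/2}$, and define $\tilde F(\alpha x)=\alpha x+F(x)$ on $\alpha K$. By (A3), this problem belongs to $\mathcal C(1,\sqrt5)$. A query to $\tilde F$ requires one query to $F$.

Apply the algorithm of Section 2 to $\tilde F$ with $\beta=\gamma=1/2$. Its $k$th iterate has the form $(\alpha x,\alpha x+u)$ with $u\in F(x)$. By (1), its regularized gap is at most $80/k$. Testing that gap at $\alpha y$, with $y\in K$, gives

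$$\frac{80}k\ge\alpha\langle u,x-y\rangle+\frac{\alpha^2}2\big(\|x\|^2-\|y\|^2\big)\ge\alpha\langle u,x-y\rangle-\frac{\alpha^2}2 .$$

Hence $g(x,u)\le81/\sqrt k$.

(b) By (17), the feasible set of Section 3 lies in the ball of radius $r=\sqrt{m/T}$. Transform the graphs of the maps $F_\pi$ by $(x,u)\mapsto(x/r,u/8)$. This preserves (A1)–(A5), gives the required normalization, and divides $g$ by $8r$.

Before the transformation, the proof of Theorem 4.1 gives a leaf for which, with probability at least $0.99$,

$$g(\hat x,u)\ge\varphi(\hat x,u)>\frac1{20T},\qquad\forall\,u\in F_\pi(\hat x).$$

The transformed gap therefore exceeds $1/(160\sqrt{mT})$. The conclusion follows from $mT\le202\,k\ln(2k)$. □

**Remark 4.1.** *The lower bounds concern the worst case over problems whose dimension grows with $k$. They do not exclude faster rates in a fixed dimension or under a fixed Lipschitz bound. Nor do they cover methods that use nonlocal operations, such as projection onto the whole of $\mathrm{Gr}(F)$. We do not know whether the logarithm in Theorem 4.2 can be removed. It comes from the harmonic numbers in (11) and does not affect Theorem 4.1.*
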